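\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathbb U}
\newcommand{\W}{\mathbf W}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{asspt}[thm]{Assumption}

\title{A Short Proof of the Quantitative CLTs for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Favaro, Hanin, Marinucci, Nourdin and Peccati bounded the distance between a deep
Gaussian network of width $n$, together with its derivatives, and its infinite-width
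limit. We give self-contained proofs of their one-dimensional, finite-dimensional and
functional theorems. The optimal rate $1/n$ comes from a first-order Taylor expansion
of the Gaussian density, used once per layer. This replaces both Stein's method and
the cumulant estimates behind the original proof. The limiting covariances need not
be invertible, and the functional rate $n^{-1/8}$ improves to $n^{-1/6}$, or to
$n^{-1/4}$ for smooth activations.
\end{abstract}
\maketitle

\section{Introduction}

A {\bf deep neural network} begins its training as a random function. When its hidden
layers are wide, this function is nearly Gaussian. We consider the standard model.

\begin{definition}[Random Network]
Fix $L\ge1$, widths $n_0,\dots,n_{L+1}\ge1$, constants $C_b\ge0$, $C_W>0$ and a
function $\sigma:\R\to\R$, applied to vectors coordinatewise. For $x\in\R^{n_0}$ put
\[
z^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad
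z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma(z^{(\ell)}(x))+b^{(\ell+1)}\in\R^{n_{\ell+1}},
\]
with independent $W^{(\ell)}_{ij}\sim\mathcal N(0,C_W/n_{\ell-1})$ and
$b_i^{(\ell)}\sim\mathcal N(0,C_b)$. The {\bf output} is $z=z^{(L+1)}$, and
$n=\min(n_1,\dots,n_L)$.
\end{definition}

Let $\Gamma^{(\ell)}$ be the centered real Gaussian field with covariance
$K^{(\ell)}$, where
\begin{equation}\label{e:K}
K^{(1)}(x,y)=C_b+\frac{C_W}{n_0}\,x\cdot y,\qquad
K^{(\ell+1)}(x,y)=C_b+C_W\E\big[\sigma(\Gamma^{(\ell)}(x))\,\sigma(\Gamma^{(\ell)}(y))\big].
\end{equation}
As $n\to\infty$, the output converges in law to the field $\Gamma$ made of $n_{L+1}$
independent copies of $\Gamma^{(L+1)}$ \cite{Neal,Matthews}. Favaro, Hanin,
Marinucci, Nourdin and Peccati \cite{F} proved rates for this convergence, including
the optimal rate $1/n$ in total variation at one input. Their proofs, like the later
proofs in total variation \cite{CP,Celli,NO}, take the control of the hidden layers
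from Hanin's cumulant estimates \cite{Hanin}, which carry much of the difficulty.

\medskip
\noindent{\bf Question:} Is there a direct argument that treats the hidden layers and
the output together?

\subsection{Informal Overview of Results}
We give such an argument, and use it to prove the following.
\begin{enumerate}
\item {\bf One-dimensional bounds.} The rate $1/n$ in total variation and in $\W_1$,
with the matching lower bound (Theorem \ref{t:one}).
\item {\bf Finite-dimensional bounds.} The same rate for any finite family of inputs
and derivatives, even if the limit is singular (Theorem \ref{t:fin}).
\item {\bf Functional bounds.} The rates $n^{-1/2}$ in $d_2$ and $n^{-1/6}$ in $\W_2$
on Sobolev spaces, and $n^{-1/4}$ in uniform norms for smooth $\sigma$ (Theorems
\ref{t:fun} and \ref{t:sup}).
\end{enumerate}

The idea is as follows. Given the earlier layers, each layer is Gaussian with a random
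covariance $S$. Among covariances with a fixed range, the Gaussian integral of any
measurable function of polynomial growth is smooth in $S$. A smooth map preserves the
property of having bias and mean square error $O(1/n)$. In a hidden layer, this passes
the property to the next covariance. In the last layer, it gives the CLT. The range
causes no trouble, because equivalent Gaussian measures have the same null sets.

The whole proof of the rate $1/n$ is contained in \S\ref{s:var} and \S\ref{s:pfin}.
It uses no Stein equation, cumulant or entropy inequality, and it never differentiates
the functions being integrated.

\subsection{Outline for Remainder of Article}
The hypotheses are in \S\ref{s:def} and the theorems in \S\ref{s:main}. Earlier work
and borrowed ideas are discussed in \S\ref{s:rel}. The tools are proved in
\S\ref{s:prep} and assembled in \S\ref{s:proofs}.

\section{Assumptions and Definitions}\label{s:def}

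We work with the activations of \cite{F}.

\begin{asspt}\label{a:sigma}
For some $r\ge1$, either $\sigma\in C^r$, or $\sigma\in C^{r-1}$ and $\sigma^{(r-1)}$
is piecewise linear with finitely many kinks (where we set $\sigma^{(r)}=0$). In both
cases $\sigma^{(r)}$ grows at most polynomially.
\end{asspt}

If $\sigma$ is constant, then $z$ has exactly the law of $\Gamma$, so all upper bounds
are trivial and no lower bound can hold. We therefore take $\sigma$ {\bf non-constant}
throughout. Then $K^{(1)}(x,x)>0$, which means that $C_b>0$ or $x\neq0$, implies
$K^{(\ell)}(x,x)>0$ for all $\ell$.

Fix an order of differentiation $0\le q\le r$. An input $x$ is {\bf admissible} if
$q\le r-1$ or $K^{(1)}(x,x)>0$. At most the origin is excluded; a ReLU network without
biases need not have a gradient there.

Fix admissible inputs $x_1,\dots,x_m$, not necessarily distinct. The {\bf jet} of a
real function $h$ is the vector
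\[
u=\big(D^Jh(x_a)\big)_{a\le m,\ |J|\le q}\in\R^d .
\]
We write $u=(v,w)$, where $v\in\R^m$ lists the values and $w$ the derivatives of
positive order. By the chain rule, the jet of $\sigma\circ h$ is $\phi(u)$, where each
coordinate of $\phi$ is a finite sum of terms $\sigma^{(i)}(v_a)P(w)$ with $i\le q$
and $P$ a monomial. Let $e$ be the jet of the constant $1$, write
$\gamma_S=\mathcal N(0,S)$ and $\gamma_Sf=\int f\,d\gamma_S$, and set
\[
\Phi(u)=C_b\,ee^{\top}+C_W\,\phi(u)\phi(u)^{\top},\qquad T(S)=\gamma_S\Phi .
\]
The function $\Phi$ is Borel, has polynomial growth, and takes positive semi-definite
values. Let $Z_j^{(\ell)}$ be the jet of the neuron $z_j^{(\ell)}$, let $K_\ell$ be
the covariance matrix of the jet of $\Gamma^{(\ell)}$, and let $\mathcal F_\ell$ be
generated by the parameters of layers $1,\dots,\ell$.

\begin{lemma}\label{l:chain}
Given $\mathcal F_{\ell-1}$, the jets $Z_j^{(\ell)}$ are i.i.d.\ with law
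$\gamma_{S_\ell}$, where $S_1=K_1$ and
\begin{equation}\label{e:chain}
S_{\ell+1}=\frac1{n_\ell}\sum_{j=1}^{n_\ell}\Phi(Z_j^{(\ell)}).
\qquad\text{Moreover,}\qquad K_{\ell+1}=T(K_\ell).
\end{equation}
The fields $\Gamma^{(\ell)}$ are $C^q$ in mean square on the set of admissible inputs.
\end{lemma}

\begin{proof}
The first claim follows from
$Z_i^{(\ell+1)}=b_i^{(\ell+1)}e+\sum_jW_{ij}^{(\ell+1)}\phi(Z_j^{(\ell)})$.%
\footnote{When $q=r$, the chain rule holds almost surely despite the kinks. Let $N$ be
the countable set of kinks and of zeros of $\sigma$ at which $\sigma'\ne0$. Since
$\sigma^{(r-1)}$ is locally Lipschitz, it suffices that each neuron $h$ satisfies
$h(x)\notin N$ or $\nabla h(x)=0$. The first alternative holds a.s.\ if $h(x)$ has
positive conditional variance, as it does in layer $1$. Otherwise
$\sigma(\tilde h(x))=0$ for every neuron $\tilde h$ of the preceding layer. By
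induction $\nabla(\sigma\circ\tilde h)(x)=0$ for all of them, so $\nabla h(x)=0$.}
If $\Gamma^{(\ell)}$ is $C^q$ in $L^2$, then it is $C^q$ in every $L^p$, being
Gaussian. So $\sigma(\Gamma^{(\ell)})$ is $C^q$ in $L^2$ and obeys the chain rule: the
difference quotients converge in probability and are bounded in every $L^p$. (If $q=r$,
then $\Gamma^{(\ell)}(x)$ has a density and avoids the kinks.) Now differentiate
\eqref{e:K}.
\end{proof}

\section{Main Results}\label{s:main}

\subsection{Notation and Setting for Main Results}
Assumption \ref{a:sigma} is in force. Constants $C,c>0$ and exponents $k$ may change
from line to line. They may depend on $\sigma,q,L,n_0,n_{L+1},C_b,C_W$ and on the data
fixed in a statement, but never on $n_1,\dots,n_L$. The Euclidean norm of a vector or
matrix is $|\cdot|$.

We write $d_{TV}$ for the total variation distance, and $\W_p(X,Y)$ for the infimum of
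$(\E\|X-Y\|^p)^{1/p}$ over couplings. On a Hilbert space, $d_2(X,Y)$ is the supremum
of $|\E g(X)-\E g(Y)|$ over twice Fr\'echet differentiable $g$ with
$\sup\|\nabla^2g\|_{HS}\le1$.

\subsection{One-dimensional bounds}

\begin{thm}\label{t:one}
Let $V$ be a product of $q\le r$ directional derivatives, let $x$ be admissible, and
let $i\le n_{L+1}$.
\begin{enumerate}
\item[\bf(1)] We have
\[
\max\big\{d_{TV}(Vz_i(x),V\Gamma_i(x)),\ \W_1(Vz_i(x),V\Gamma_i(x))\big\}\le C/n .
\]
The constant is uniform on each compact set of inputs on which $K^{(1)}(x,x)$ and
$\Var V\Gamma_i(x)$ are positive.
\item[\bf(2)] Fix $c_1\geq1$. If $K^{(1)}(x,x)>0$ and $n_1,\dots,n_L\le c_1n$, then
\[
\inf_G\,\min\big\{d_{TV}(z_i(x),G),\ \W_1(z_i(x),G)\big\}\ge c/n ,
\]
where $G$ runs over all centered Gaussian variables.
\end{enumerate}
\end{thm}

This contains \cite[Theorem 3.3]{F}, where $G$ in (2) has the variance of $z_i(x)$.
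It includes the uniformity in $|x|$ stated there. Indeed, the non-degeneracy hypothesis
of \cite{F} forces $K^{(1)}(x,x)>0$ and, as the first layer is affine, it forces $V$ to
be the identity or one non-zero directional derivative. In the latter case
$\Var V\Gamma^{(\ell+1)}=C_W\E[\sigma'(\Gamma^{(\ell)})^2(V\Gamma^{(\ell)})^2]$. By
induction, this is positive wherever $K^{(1)}(x,x)$ is.

\subsection{Finite-dimensional bounds}
Let $\mathbf Z,\mathbf G\in\R^{dn_{L+1}}$ list the jets of all components of $z$ and
$\Gamma$ at admissible inputs $x_1,\dots,x_m$.

\begin{thm}\label{t:fin}
Fix $k\geq 2$.
\begin{enumerate}
\item[\bf(1)] Uniformly over Borel functions with $|f(u)|\le(1+|u|)^k$,
\[
|\E f(\mathbf Z)-\E f(\mathbf G)|\le C/n .
\]
\item[\bf(2)] If $\sigma\in C^q$, the same holds with $\mathbf G$ replaced by the
centered Gaussian vector having the covariance of $\mathbf Z$.
\end{enumerate}
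\end{thm}

Directional derivatives are linear functions of the jet. Taking indicators of convex
sets thus gives both bounds of \cite[Theorem 3.6]{F}, with $1/n$ in place of
$n^{-1/2}$. (The invertibility of the limiting covariance asserted there is immediate:
it is block diagonal, and its blocks are principal submatrices of a matrix assumed
positive definite.)

\subsection{Functional Bounds}
Let $\U\subset\R^{n_0}$ be an open ball, and let
$H^q=\mathbb W^{q,2}(\U;\R^{n_{L+1}})$ be the Sobolev space with norm given by
$\|h\|^2=\sum_{|J|\le q}\int_\U|D^Jh|^2$.

\begin{thm}\label{t:fun}
Suppose that all points of $\bar\U$ are admissible, that is, $q\le r-1$, or $C_b>0$, or
$0\notin\bar\U$. Then, in $H^q$:
\begin{enumerate}
\item[\bf(1)] $d_2(z,\Gamma)\le Cn^{-1/2}$.
\item[\bf(2)] If the eigenvalues $\lambda_j$ of the covariance operator of $\Gamma$
satisfy $\sum_j\lambda_j^{1/2}<\infty$, then $\W_2(z,\Gamma)\le Cn^{-1/6}$.
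\end{enumerate}
\end{thm}

\begin{thm}\label{t:sup}
Suppose that $\sigma\in C^\infty$ and that each of its derivatives grows at most
polynomially. Then, for every ball $\U$ and every $q\ge0$, we have
$\W_2(z,\Gamma)\le Cn^{-1/4}$ in $H^q$, and there is a coupling with
\[
\big(\E\|z-\Gamma\|^2_{C^q(\bar\U)}\big)^{1/2}\le Cn^{-1/4}.
\]
\end{thm}

These correspond to \cite[Theorems 3.12 and 3.16]{F}, where the transport rates are
$n^{-1/8}$. The Sobolev transport distance is defined in \cite{F} for $q\le r-1$, and
for $q=r$ under an assumption that includes $0\notin\bar\U$. Theorem \ref{t:fun} covers
this whole range. If $q=r$, $C_b=0$ and $0\in\bar\U$, it still applies whenever $r$ can
be increased, as for $\tanh$ or GeLU; otherwise we make no claim.

\section{Related Work}\label{s:rel}

Basteri and Trevisan \cite{BT} obtained the rate $n^{-1/2}$ in $\W_2$ by induction over
the layers. Trevisan \cite{Trev} reached $1/n$ in Wasserstein distances, for Lipschitz
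$\sigma$, non-degenerate kernels and no derivatives. His layerwise analysis of the
empirical kernel is the closest predecessor of Proposition \ref{p:var}. Celli and
Peccati \cite{CP} proved the rate $1/n$ in total variation in every finite dimension by
an entropy method. Taylor expansion in the conditional covariance appears in the
perturbative literature \cite{Yaida,Hanin}. Celli \cite{Celli} and Nica and Ortmann
\cite{NO} use it at the output layer to obtain higher-order approximations in total
variation.

The papers \cite{CP,Celli,NO} rely on \cite{Hanin} for the hidden layers. Our point is
that the first-order expansion already controls those layers. Their main network
theorems also assume that the limiting covariance of every layer is invertible. Since
$K^{(1)}$ has rank at most $n_0+1$, this excludes larger sets of inputs.

Several other ingredients are borrowed. Restricting to the range of a singular
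covariance is done in \cite{BT,F}, and our null-set argument has a qualitative
counterpart in Yang's rank stability \cite{Yang}. Testing against a cosine for the lower
bound comes from \cite{F}. Stability of the kernel recursion under perturbation of the
covariance is studied in \cite{DFS}. The $d_2$ bound in Lemma \ref{l:hilbert} is from
\cite{BC}, and we prove it as in \cite{F}. The $\W_2$ bound there is known, without the
factor $2$, from \cite{Gelbrich,PS}; we give a direct coupling. The passage to uniform
norms by Sobolev embedding follows \cite{DNPR,F}. For one hidden layer and polynomial
$\sigma$, the faster uniform rate $n^{-1/2}$ is proved in \cite{WAG}.

\section{Preparatory results}\label{s:prep}

\subsection{Variance estimates}\label{s:var}
Call a random variable $\rho\ge0$, depending on the widths, {\bf small} if
$\E\rho^p\le C_p/n$ for every $p\ge2$. Sums, products and constant multiples of small
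variables are small. Put $\Delta_\ell=S_\ell-K_\ell$ and $\xi_\ell=S_{\ell+1}-T(S_\ell)$.
By Lemma \ref{l:chain},
\begin{equation}\label{e:rec}
\Delta_1=0,\qquad \Delta_{\ell+1}=\xi_\ell+T(S_\ell)-T(K_\ell),\qquad \E\xi_\ell=0 .
\end{equation}

\begin{lemma}\label{l:noise}
Each moment of $S_\ell$ is bounded uniformly in the widths, and $|\xi_\ell|$ is small.
The constants depend on $\Phi$ and $K_1$ only through a growth bound for $\Phi$ and a
bound for $|K_1|$.
\end{lemma}

\begin{proof}
By convexity,
$\E|S_{\ell+1}|^p\le\E|\Phi(Z_1^{(\ell)})|^p\le C\,\E(1+|S_\ell|)^{kp}$, so all these
moments are bounded by induction. The Marcinkiewicz--Zygmund inequality says that the
mean $\bar Y$ of $N$ i.i.d.\ copies of $Y$ satisfies
$\E|\bar Y-\E Y|^p\le C_pN^{-p/2}\E|Y|^p$ for $p\geq2$. Applied entrywise, given
$\mathcal F_{\ell-1}$, it yields $\E|\xi_\ell|^p\le Cn^{-p/2}$.
\end{proof}

For positive semi-definite $d\times d$ matrices $S,K$, define
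\[
\rho(S,K)=|S-K|+\mathbf 1\{\ran S\not\subset\ran K\}.
\]
Let $\delta(K)$ be half the minimum of $1$ and the positive eigenvalues of $K$.

\begin{lemma}[Taylor expansion]\label{l:taylor}
Fix $K$ and $k\ge2$. For every Borel $f$ with $|f(u)|\le(1+|u|)^k$ there is a linear
form $\Lambda_f$ of norm at most $C$ such that, for all $S$ and with $\rho=\rho(S,K)$,
\begin{equation}\label{e:taylor}
|\gamma_Sf-\gamma_Kf-\Lambda_f(S-K)|\le C(\rho^2+\rho^k).
\end{equation}
Here $C$ depends only on $d$, $k$ and upper bounds for $|K|$ and $1/\delta(K)$.
If $\rho\le\delta(K)$, then $\gamma_S$ and $\gamma_K$ are equivalent.
\end{lemma}

\begin{proof}
Write $E=\ran K$ and $\delta=\delta(K)$. The matrices with $\rho\le\delta$ form a ball
of symmetric operators on $E$, all with spectrum in $[\delta,|K|+1]$. For such $S$, the
measure $\gamma_S$ has the positive density
\[
p_S(u)={\det}_E(2\pi S)^{-1/2}\exp\big(-\tfrac12\langle u,S^{-1}u\rangle\big),
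\qquad u\in E .
\]
(If $K=0$, the ball is $\{0\}$ and $\gamma_S=\gamma_K$.) On the ball, the first two
derivatives of $p_S(u)$ in $S$ are bounded by $Ce^{-c|u|^2}$. Hence those of
$S\mapsto\int_Efp_S$ are bounded by $C$. Let $\Lambda_f$ be the differential of this map
at $K$, extended to all symmetric matrices by compression to $E$. Then \eqref{e:taylor}
is Taylor's formula when $\rho\le\delta$. When $\rho>\delta$, each of the three terms on
the left is at most $C(1+|S|)^k\le C\rho^k$ in absolute value.
\end{proof}

\begin{prop}\label{p:var}
For $\ell\le L+1$, the variable $\rho_\ell=\rho(S_\ell,K_\ell)$ is small and
$|\E\Delta_\ell|\le C/n$. If $\sigma\in C^q$, then also $\ran S_\ell\subset\ran K_\ell$
almost surely.
\end{prop}

\begin{proof}
Let $a\in\ker K_{\ell+1}$. The function $a^\top\Phi a$ is non-negative, and its integral
against $\gamma_{K_\ell}$ is $a^\top K_{\ell+1}a=0$. So it vanishes
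$\gamma_{K_\ell}$-almost everywhere. On the event $\{\rho_\ell\le\delta(K_\ell)\}$ it
then vanishes $\gamma_{S_\ell}$-almost everywhere, and therefore $S_{\ell+1}a=0$ almost
surely. Letting $a$ run over a basis gives
\[
\mathbf 1\{\ran S_{\ell+1}\not\subset\ran K_{\ell+1}\}\le\rho_\ell/\delta(K_\ell)
\qquad\text{a.s.}
\]
Now apply Lemma \ref{l:taylor} to the entries of $\Phi$ in \eqref{e:rec}. We obtain
\begin{equation}\label{e:ind}
\rho_{\ell+1}\le|\xi_\ell|+C(\rho_\ell+\rho_\ell^k),\qquad
|\E\Delta_{\ell+1}|\le C|\E\Delta_\ell|+C\,\E(\rho_\ell^2+\rho_\ell^k).
\end{equation}
Since $\rho_1=0$, the first two claims follow by induction. If $\sigma\in C^q$, then
$a^\top\Phi a$ is continuous and so vanishes on all of $\ran K_\ell$. The inclusion of
ranges then passes from each layer to the next.
\end{proof}

This is all that Theorem \ref{t:fin} requires.

\subsection{Uniformity in the inputs}\label{s:unif}
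The constants above involve $\delta(K_\ell)$, which need not be bounded below as the
inputs vary. We first note that only the values, and not the derivatives, matter.

\begin{lemma}\label{l:block}
Let $k\ge2$ and $f(v,w)=g(v)P(w)$, where $g$ is Borel, $|g(v)|\le(1+|v|)^k$, and $P$ is a
monomial of degree at most $k$. Suppose that $|K|\le R$ and that the block $K_{vv}$ is at
least $R^{-1}I$. Then \eqref{e:taylor} holds with $\rho=|S-K|$, and with $C$ and the bound
on $\Lambda_f$ depending only on $d,k,R$.
\end{lemma}

\begin{proof}
Let $|S-K|\le1/(2R)$. Under $\gamma_S$, the law of $w$ given $v$ is Gaussian with mean
$S_{wv}S_{vv}^{-1}v$ and covariance $S_{ww}-S_{wv}S_{vv}^{-1}S_{vw}$. Thus
\[
\gamma_Sf=\int g(v)\,Q(v,S,S_{vv}^{-1})\,p_{S_{vv}}(v)\,dv
\]
for a polynomial $Q$ depending only on $P$. The first two derivatives of the right side
in $S$ are bounded on this ball. Conclude as in Lemma \ref{l:taylor}.
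\end{proof}

The rest of this section is needed only for the functional theorems.

\begin{prop}\label{p:unif}
Let $\mathbb T$ be a compact set of admissible inputs. For jets at two inputs
$x,y\in\mathbb T$, the variable $|\Delta_\ell|$ is small, uniformly in $x$ and $y$.
\end{prop}

The matrices $K_\ell$ are bounded on $\mathbb T^2$ by Lemma \ref{l:chain}. We will use
the classical Gaussian interpolation formula: if $f\in C^2(\R^d)$ has second derivatives
of polynomial growth, then
\begin{equation}\label{e:interp}
\gamma_Sf-\gamma_Kf=\frac12\sum_{i,j}(S-K)_{ij}\int_0^1
\gamma_{K+t(S-K)}(\partial_i\partial_jf)\,dt .
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:unif} for $q\le r-1$]
\emph{Step 1: standard deviations.} Consider the value at one input, so that $S_\ell$
and $K_\ell$ are scalars and $\Phi=C_b+C_W\sigma^2$. We show that
$\eta_\ell=|\sqrt{S_\ell}-\sqrt{K_\ell}|$ is uniformly small. The number
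$\sqrt{T(s^2)}$ is the norm of $t\mapsto\sqrt{\Phi(st)}$ in $L^2(\gamma_1)$. So the
triangle inequality and the growth of $\sigma'$ give
\[
\eta_{\ell+1}\le\zeta+C(\eta_\ell+\eta_\ell^k),\qquad
\zeta=\big|\sqrt{S_{\ell+1}}-\sqrt{T(S_\ell)}\big| .
\]
It remains to see that $\zeta$ is small. Since $\zeta^2\le|\xi_\ell|$, we have
$\zeta^p\le\zeta^2+|\xi_\ell|^p$ for $p\geq2$, so it suffices to bound $\E\zeta^2$. If
$S_\ell=0$, then $\zeta=0$. Otherwise $\zeta^2\le\xi_\ell^2/T(S_\ell)$. Fix $M$ with
$\int_{-M}^M\Phi>0$ and let $\omega(t)=e^{(M^2-t^2)/(2S_\ell)}$. Then $\omega\ge1$ on
$[-M,M]$, and $\omega(t)\le e^{-(|t|-M)^2/(2S_\ell)}$ outside. Hence
\[
n\,\E[\zeta^2\mid\mathcal F_{\ell-1}]\le\frac{\int\Phi^2\omega}{\int\Phi\,\omega}
\le\max_{[-M,M]}\Phi+C\int_{|t|>M}\Phi^2\omega\le C(1+S_\ell)^k ,
\]
and the right side has bounded expectation by Lemma \ref{l:noise}.

\emph{Step 2: jets.} Return to two inputs, with the values as coordinates $1$ and $2$.
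We claim that
\begin{equation}\label{e:lip}
|T(S)-T(K)|\le C(1+|S|+|K|)^k\,(|S-K|+\eta),\qquad
\eta=\sum_{i=1,2}\big|\sqrt{S_{ii}}-\sqrt{K_{ii}}\big| .
\end{equation}
If $\eta=0$, the derivatives $\partial_1^2$ and $\partial_2^2$ drop out of
\eqref{e:interp}. All other second derivatives of $\Phi$ involve only $\sigma^{(i)}$ with
$i\le q+1\le r$, which grow polynomially. This proves \eqref{e:lip} for mollifications of
$\sigma$, with a uniform constant, and hence for $\sigma$.

In general, take Gaussian vectors with covariances $S$ and $K$. For $i=1,2$, shrink the
$i$-th coordinate of one of them until the two variances agree. Each vector moves by at
most $\eta$ in $L^2$. The function $\Phi$ is locally Lipschitz with a gradient of
polynomial growth, so each of $S,K,T(S),T(K)$ changes by at most $C(1+|S|+|K|)^k\eta$.
This reduces \eqref{e:lip} to the case $\eta=0$.

By \eqref{e:rec} and \eqref{e:lip},
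$|\Delta_{\ell+1}|\le|\xi_\ell|+C(1+|\Delta_\ell|)^k
(|\Delta_\ell|+\eta_\ell(x)+\eta_\ell(y))$. Step 1 and induction finish the proof.
\end{proof}

When $q=r$, no derivative of $\sigma$ is left to use. We will instead normalize the two
values and apply Lemma \ref{l:block}. The next lemma shows that $\Phi$ keeps its growth
bound when we do so.

\begin{lemma}\label{l:resid}
Fix $R\ge1$. Let $X,X'$ be independent centered Gaussians with $\Var X'=1$, and let
$Y=\beta X+\tau X'$ with $\tau\geq0$. Suppose that $\Var X,\Var Y\in[1/R,R]$ and
$|\alpha|\le R$. Then, with $\varepsilon=\|\sigma(Y)-\alpha\sigma(X)\|_{L^2}$,
\[
|\sigma(\beta s+\tau t)-\alpha\sigma(s)|\le C\varepsilon\,(1+|s|+|t|)^k
\qquad(s,t\in\R),
\]
where $C$ and $k$ depend only on $\sigma$ and $R$.
\end{lemma}

\begin{proof}
Note that $|\beta|,\tau\le R$. Gebelein's inequality \cite{Geb} states that
$\Var\E[f(Y)\mid X]\le\mathrm{corr}(X,Y)^2\Var f(Y)$ for a Gaussian pair and
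square-integrable $f(Y)$. It gives
\[
\varepsilon^2\ge\E\Var(\sigma(Y)\mid X)\ge\frac{\tau^2}{\Var Y}\Var\sigma(Y)\ge c\tau^2 .
\]
If $|\beta|<1/(2R)$, then $\tau^2\geq 1/(2R)$, so $\varepsilon\ge c$ and the claim is
trivial. Assume $|\beta|\ge1/(2R)$, and put
$h_{\beta,\alpha}(s)=\sigma(\beta s)-\alpha\sigma(s)$. Since $\tau\le C\varepsilon$,
\[
|\sigma(\beta s+\tau t)-\sigma(\beta s)|\le C\varepsilon(1+|s|+|t|)^k,
\qquad\text{and so}\qquad\|h_{\beta,\alpha}(X)\|_{L^2}\le C\varepsilon .
\]
The law of $X$ dominates $R^{-1}\gamma_{1/R}$. It therefore suffices to prove
$\|h_{\beta,\alpha}\|_*\le C\|h_{\beta,\alpha}\|_2$, where
$\|h\|_*=\sup_s|h(s)|(1+|s|)^{-k}$ and $\|\cdot\|_2$ is the norm of $L^2(\gamma_{1/R})$.

For $k$ large, $(\beta,\alpha)\mapsto h_{\beta,\alpha}$ is locally Lipschitz in both
norms. By compactness, we may work near one point $(\beta_0,\alpha_0)$ with
$\beta_0\neq0$. The bound is clear there unless $h_{\beta_0,\alpha_0}=0$. In that case
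$\alpha_0\ne0$ and $h_{\beta,\alpha}=\alpha_0h_{\beta/\beta_0,\alpha/\alpha_0}$, so we may
assume $(\beta_0,\alpha_0)=(1,1)$. By dominated convergence,
\[
h_{\beta,\alpha}(s)=(\beta-1)\,s\sigma'(s)-(\alpha-1)\,\sigma(s)+o(|\beta-1|)
\qquad\text{in }L^2(\gamma_{1/R}).
\]
If $s\sigma'$ and $\sigma$ are linearly independent, then near $(1,1)$ we get
$\|h_{\beta,\alpha}\|_2\ge c(|\beta-1|+|\alpha-1|)\ge c\|h_{\beta,\alpha}\|_*$. Otherwise
$s\sigma'=a\sigma$ almost everywhere for some $a$, so $\sigma(\beta s)=\beta^a\sigma(s)$
for $\beta>0$. Then $h_{\beta,\alpha}$ is a multiple of $\sigma$, and the two norms are
proportional.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:unif} for $q=r$]
On $\mathbb T$, all variances $K^{(\ell)}(x,x)$ lie in some interval $[1/R,R]$. Let
\[
\beta_\ell=\frac{K^{(\ell)}(x,y)}{K^{(\ell)}(x,x)}\in[-R,R],\qquad
\tau_\ell=\|\Gamma^{(\ell)}(y)-\beta_\ell\Gamma^{(\ell)}(x)\|_{L^2}.
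\]
By \eqref{e:K},
$\tau_{\ell+1}^2=C_b(1-\beta_{\ell+1})^2+
C_W\|\sigma(\Gamma^{(\ell)}(y))-\beta_{\ell+1}\sigma(\Gamma^{(\ell)}(x))\|_{L^2}^2$.
So Lemma \ref{l:resid} gives
\begin{equation}\label{e:resid}
\sqrt{C_b}\,|1-\beta_{\ell+1}|+|\sigma(\beta_\ell s+\tau_\ell t)-\beta_{\ell+1}\sigma(s)|
\le C\tau_{\ell+1}(1+|s|+|t|)^k .
\end{equation}
In layer $\ell$, use the coordinates $(s,t,w)$ defined by $v_1=s$ and
$v_2=\beta_\ell s+\tau_\ell t$. If $\tau_\ell=0$, omit $t$. This loses nothing, since
then $v_2=\beta_\ell v_1$ almost surely for each neuron of layer $\ell$: that is clear
for $\ell=1$, and follows from \eqref{e:resid} by induction.

The two terms on the left of \eqref{e:resid}, divided by $\tau_{\ell+1}$, are the
absolute values of the new $t$-coordinates of $\sqrt{C_b}\,e$ and $\phi$. Hence
\eqref{e:chain} holds in the new coordinates with functions $\Phi_\ell$ whose entries are
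sums of terms $g(s,t)P(w)$, with growth bounds independent of $x,y$. The new $K_\ell$ is
bounded, and its $(s,t)$-block is $\mathrm{diag}(K^{(\ell)}(x,x),1)\geq R^{-1}I$. By Lemmas
\ref{l:noise} and \ref{l:block}, in the new coordinates $|\xi_\ell|$ is uniformly small
and
\[
|\Delta_{\ell+1}|\le|\xi_\ell|+C(|\Delta_\ell|+|\Delta_\ell|^k).
\]
So $|\Delta_\ell|$ is uniformly small. The linear map back to $(v,w)$ is uniformly bounded.
\end{proof}

\subsection{Comparison of Gaussian measures on a Hilbert space}

\begin{lemma}\label{l:hilbert}
Let $S,K$ be positive trace-class operators on a separable Hilbert space, and let
$\Delta=S-K$. Write $\|\cdot\|_{\rm tr}$ for the trace norm. Then
\begin{gather*}
d_2(\gamma_S,\gamma_K)\le\tfrac12\|\Delta\|_{HS},\qquad
\W_2^2(\gamma_S,\gamma_K)\le2\|\Delta\|_{\rm tr},\\
\|\Delta\|_{\rm tr}\le|\Tr\Delta|+2\,(\Tr K^{1/2})^{2/3}\,\|\Delta\|_{HS}^{2/3}.
\end{gather*}
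\end{lemma}

\begin{proof}
In finite dimension, the first bound follows from \eqref{e:interp} applied to a mollified
test function. The general case follows by projecting on the first $N$ vectors of an
orthonormal basis and letting $N\to\infty$, since test functions are continuous and grow
at most quadratically.

Split $\Delta=\Delta_+-\Delta_-$ into positive and negative parts, so that
$S+\Delta_-=K+\Delta_+$. Adding an independent Gaussian with covariance $B$ moves a law by
at most $(\Tr B)^{1/2}$ in $\W_2$. Hence
$\W_2(\gamma_S,\gamma_K)\le(\Tr\Delta_-)^{1/2}+(\Tr\Delta_+)^{1/2}$, which gives the
second bound.

Let $\mu_j$ and $\lambda_j$ be the decreasing eigenvalues of $\Delta_-$ and $K$. Since
$-\Delta\le K$, the min-max principle gives $\mu_j\le\lambda_j$. By H\"older's inequality,
$\sum\mu_j\le(\sum\lambda_j^{1/2})^{2/3}(\sum\mu_j^2)^{1/3}$. Finally,
$\|\Delta\|_{\rm tr}=\Tr\Delta+2\sum\mu_j$.
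\end{proof}

\section{Proof of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:fin}}\label{s:pfin}
Given $\mathcal F_L$, the vector $\mathbf Z$ is centered Gaussian with covariance
$S=I\otimes S_{L+1}$, while $\mathbf G$ has covariance $K=I\otimes K_{L+1}$. Clearly
$\rho(S,K)\le C\rho_{L+1}$. Take expectations in the expansion \eqref{e:taylor} and use
Proposition \ref{p:var}:
\[
|\E f(\mathbf Z)-\E f(\mathbf G)|\le C|\E\Delta_{L+1}|+C\,\E(\rho_{L+1}^2+\rho_{L+1}^k)\le C/n .
\]
If $\sigma\in C^q$, then $\ran\E S\subset\ran K$, so $\rho(\E S,K)\le C/n$. Lemma
\ref{l:taylor} then gives $|\gamma_{\E S}f-\gamma_Kf|\le C/n$, which proves (2).\qed

\subsection{Proof of Theorem \ref{t:one}}
The bound in (1) is Theorem \ref{t:fin} for indicators and for $1$-Lipschitz functions
vanishing at $0$, composed with a linear form. For uniformity, note that the variances
$K^{(\ell)}(x,x)$ are bounded below on the compact set. So Lemma \ref{l:block} gives
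\eqref{e:ind} with $|\Delta_\ell|$ in place of $\rho_\ell$ and with uniform constants.
Thus $|\Delta_{L+1}|$ is small and $|\E\Delta_{L+1}|\le C/n$, uniformly. Now apply Lemma
\ref{l:taylor} in dimension one, with $S$ the conditional variance of $Vz_i(x)$ and
$K=\Var V\Gamma_i(x)$, which is continuous in $x$ and hence bounded below.

For (2), consider the scalar chain at $x$, with $\Phi=C_b+C_W\sigma^2$. Put $A=S_{L+1}$
and $N=n_L$. The quantity $\E\cos(\sqrt2X)-(\E\cos X)^2$ vanishes when $X$ is a centered
Gaussian, and equals $\Var(e^{-A/2})$ when $X=z_i(x)$. Therefore
\[
\Var(e^{-A/2})\le6\min\big\{d_{TV}(z_i(x),G),\ \W_1(z_i(x),G)\big\}.
\]
Given $\mathcal F_{L-1}$, the variable $e^{-A/2}$ is a product of $N$ i.i.d.\ copies of
$Y=\exp(-\Phi(Z_1^{(L)})/(2N))\in(0,1]$. With all moments taken conditionally, its
variance is
\[
(\E Y^2)^N-(\E Y)^{2N}\ge N(\E Y)^{2N}\Var Y\ge\frac1N\,e^{-T(S_L)}\Var(Y^N).
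\]
The last step uses Jensen's inequality and the fact that $y\mapsto y^N$ is $N$-Lipschitz
on $[0,1]$. Hence
\[
\Var(e^{-A/2})\ge\frac{\E\psi(S_L)}{c_1n},\qquad
\psi(s)=e^{-T(s)}\Var_{\gamma_s}(e^{-\Phi/2}).
\]
The function $\psi$ is continuous. It is positive on $(0,\infty)$, because $\sigma^2$ is
continuous and non-constant. Since $K_L>0$ and $\E|S_L-K_L|^2\le C/n$, we get
$\E\psi(S_L)\ge c$ for all large $n$. Only finitely many choices of widths remain. For
each of them $\PP(S_L>0)>0$, by induction on the layers, so $\E\psi(S_L)>0$.\qed

\subsection{Proof of Theorem \ref{t:fun}}
The field $z$ lies in $H^q$ because its derivatives of order $r-1$ are locally Lipschitz.
The field $\Gamma$ is $C^q$ in mean square on $\bar\U$, so it has a version in $H^q$ whose
weak derivatives are its mean square derivatives. Given $\mathcal F_L$, the field $z$ is a
centered Gaussian element of $H^q$. Let $\mathbf S$ be its conditional covariance operator,
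$\mathbf K$ the covariance operator of $\Gamma$, and
$\boldsymbol\Delta=\mathbf S-\mathbf K$.

Embed $H^q$ isometrically in an $L^2$ space by $h\mapsto(D^Jh)_{|J|\le q}$. Then
$\boldsymbol\Delta$ becomes an integral operator. On each output component, its kernel
$\Delta^{IJ}(x,y)$ is the entry of the two-input matrix $\Delta_{L+1}$ that pairs $D^I$ at
$x$ with $D^J$ at $y$. Also
$\Tr\boldsymbol\Delta=\E[\|z\|^2\mid\mathcal F_L]-\E\|\Gamma\|^2$. Thus
\[
\|\boldsymbol\Delta\|_{HS}^2=n_{L+1}\sum_{I,J}\iint_{\U^2}\Delta^{IJ}(x,y)^2\,dx\,dy,\qquad
\Tr\boldsymbol\Delta=n_{L+1}\sum_J\int_\U\Delta^{JJ}(x,x)\,dx ,
\]
and Proposition \ref{p:unif} gives
\begin{equation}\label{e:HS}
\E\|\boldsymbol\Delta\|_{HS}^2+\E(\Tr\boldsymbol\Delta)^2\le C/n .
\end{equation}
Both $d_2$ and $\W_2^2$ are convex under mixtures (for $\W_2^2$ see
\cite[Theorem 4.8]{Villani}). That is,
\[
d_2(z,\Gamma)\le\E\,d_2(\gamma_{\mathbf S},\gamma_{\mathbf K}),\qquad
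\W_2^2(z,\Gamma)\le\E\,\W_2^2(\gamma_{\mathbf S},\gamma_{\mathbf K}).
\]
By Lemma \ref{l:hilbert} and \eqref{e:HS}, the first is at most $Cn^{-1/2}$. If
$\Tr\mathbf K^{1/2}<\infty$, the second is at most $C(n^{-1/2}+n^{-1/3})$.\qed

\subsection{Proof of Theorem \ref{t:sup}}
Here $r$ is arbitrary, so \eqref{e:HS} holds in every Sobolev space. Let
$q'=q+\lfloor n_0/2\rfloor+1$. By the Sobolev embedding theorem, $H^{q'}$ embeds
continuously in $C^q(\bar\U)$. It follows that the inclusion $\iota:H^{q'}\to H^q$ is
Hilbert--Schmidt (Maurin's theorem; see \cite{Adams} for both facts). Indeed, let $(h_j)$ be
an orthonormal basis of $H^{q'}$ and $|J|\leq q$. The evaluations $h\mapsto D^Jh(x)$ are
uniformly bounded, so $\sum_j|D^Jh_j(x)|^2\le C$ by Bessel's inequality. Integrating over
$\U$ gives $\|\iota\|_{HS}<\infty$.

Let $\boldsymbol\Delta'$ be the difference of the covariance operators in $H^{q'}$. Then
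$\boldsymbol\Delta=\iota\boldsymbol\Delta'\iota^*$, so in $H^q$
\[
\W_2^2(z,\Gamma)\le2\,\E\|\iota\boldsymbol\Delta'\iota^*\|_{\rm tr}
\le2\|\iota\|_{HS}^2\,\E\|\boldsymbol\Delta'\|_{HS}\le Cn^{-1/2}.
\]
This holds for every $q$, and in particular for $q'$. A coupling with
$\E\|z-\Gamma\|^2_{H^{q'}}\le Cn^{-1/2}$ satisfies the required bound in $C^q(\bar\U)$, by
the same embedding.\qed

\end{document}
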